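# Sharp query bounds for the dual solution of a variational inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be $\alpha$-inverse strongly monotone and $R$ maximal monotone on an infinite-dimensional separable Hilbert space. Suppose that $0\in Ax+Rx$ has a solution of norm at most $D$. All solutions give the same value $u^*=Ax$. We show that the least worst-case error in computing $u^*$ from $N\ge1$ values of $A$ and $K\ge1$ resolvent values of $R$ lies between $L$ and $2L$, where
$$L=\frac D\alpha\max\Big\{\frac1{2\sqrt N},\frac1{2K+1}\Big\}.$$
Randomized methods are allowed. The error equals $D/(2\alpha\sqrt N)$ when $K\ge N$, and it tends to $D/(\alpha(2K+1))$ as $N\to\infty$. We also find its exact value when $A$ is a gradient and $K\ge N$. With suitable parameters, the superimposed method of Yao, Liou and Wong therefore approaches $u^*$ at the optimal order in $N$. However, $O(\sqrt N)$ resolvent values suffice for that order.

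**Keywords:** Variational inclusion; Dual solution; Inverse strongly monotone mapping; Resolvent; Oracle complexity.

**2020 Mathematics Subject Classification:** 47H05; 47J25; 65K15; 68Q17; 90C60.

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space of infinite dimension. We are given a maximal monotone operator $R:H\to2^H$ and a mapping $A:H\to H$ which is $\alpha$-inverse strongly monotone for some $\alpha>0$:
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
The variational inclusion
$$0\in Ax+Rx\tag{1.1}$$
may have many solutions, but $A$ takes the same value $u^*$ at all of them. This vector solves the dual inclusion of Attouch and Théra [1], and we call it the *dual solution*. If $R$ is the normal cone of a subspace, then $u^*$ is, up to sign, the Lagrange multiplier of the constraint. If (1.1) describes the nearest points of two convex sets, then $u^*$ is the gap vector between them.

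In 2013, Yao, Liou and Wong [19] studied the superimposed iteration
$$y_{n+1}=SJ^R_\lambda\big((1-t_n)I-\lambda A\big)y_n.\tag{1.2}$$
Here $J_\lambda^R=(I+\lambda R)^{-1}$, and $S$ is a nonexpansive mapping whose fixed points solve a mixed equilibrium problem. They proved strong convergence to the common solution of minimum norm. The first step of their proof is the limit $Ay_n\to u^*$, and their Remark 3.4 draws attention to the uniqueness of $u^*$. We ask how fast this limit can be reached, by (1.2) or by any other method.

Several upper bounds are known. Dual convergence of forward–backward splitting is classical; see Tseng [17] and [2, Chapter 26]. The usual proof shows that the dual errors are square summable, so averaging gives the order $N^{-1/2}$ after $N$ steps. For convex minimization, Beck and Teboulle [3] obtained the order $1/N$. If resolvents of both operators are available, the accelerated schemes of Chambolle and Pock [4] and of Davis and Yin [6], applied to the dual problem, give the order $1/K$ after $K$ steps. Recently, Chari, Jang, Ryu and Açıkmeşe [5] proved that order optimal in the two-resolvent setting and found its leading constant.

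Exact results are also known for other measures of error. Lieder [12] and Park and Ryu [15] determined the optimal fixed point residual, which has order $1/N$; see also Jang and Ryu [9]. Park and Ryu [16] found the same order for the infimal displacement vector. Kim and Fessler [10] and Drori [7] determined the optimal objective error in smooth convex minimization.

In this paper we count values of $A$ and resolvent values of $R$ separately. Suppose that (1.1) has a solution of norm at most $D$. We prove that any method which guarantees error $\varepsilon$ in $u^*$ needs
$$N\ge\frac{D^2}{4\alpha^2\varepsilon^2}\ \text{ values of }A
\qquad\text{and}\qquad
K\ge\frac12\Big(\frac D{\alpha\varepsilon}-1\Big)\ \text{ resolvent values of }R.$$
Each bound holds even if the other operator is completely known, and neither constant can be improved. One explicit method meets both bounds up to absolute factors. Thus the acceleration available for the residual is impossible for the dual solution, although most of the resolvent steps can be saved.

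We also characterize the nonincreasing error sequences which a single problem can force on a method. For deterministic methods, we show that the first bound persists when $A$ is affine and the adjoint of its linear part may be used. Finally, when $A$ is a gradient, $R$ is any maximal monotone operator and $K\ge N$, we find the exact optimal error, which is asymptotic to $D/(\alpha N)$.

## 2 Preliminaries

Replacing $(A,R)$ by $(\alpha A,\alpha R)$ preserves the solutions and multiplies $u^*$ by $\alpha$. We therefore **take $\alpha=1$ from now on**. For general $\alpha$, all errors below are to be divided by $\alpha$.

Put $U=I-2A$. The identity
$$\|Ux-Uy\|^2=\|x-y\|^2-4\big(\langle Ax-Ay,x-y\rangle-\|Ax-Ay\|^2\big)$$
shows that $A$ is $1$-inverse strongly monotone exactly when $U$ is nonexpansive. If $x$ and $y$ both solve (1.1), monotonicity of $R$ gives $\langle Ax-Ay,x-y\rangle\le0$. Hence $Ax=Ay$, and $u^*$ is well defined.

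Fix $D>0$. Let $\mathcal P$ be the class of pairs $(A,R)$ as above for which (1.1) has a solution $x^*$ with $\|x^*\|\le D$. Let $\mathcal P_\nabla$ be the subclass in which $A$ is the gradient of a convex function. We write
$$z(s)=x^*+su^*,\quad s\in\mathbb R.$$
The normal cone operator of a nonempty closed convex set $Q$ is denoted by $\partial\iota_Q$. All its resolvents equal the projection $P_Q$. We set $s_+=\max\{s,0\}$.

A *forward query* at $x$ returns $Ax$. A *backward query* at $(\gamma,x)$, with any $\gamma>0$, returns $J_\gamma^Rx$. A *method* chooses its queries and its output $w$ as measurable functions of a random seed and of the preceding answers. No linear span condition is imposed. Define
$$E(N,K)=\inf\ \sup_{(A,R)\in\mathcal P}\mathbb E\|w-u^*\|,$$
where the infimum runs over methods making at most $N$ forward and $K$ backward queries. Define $E_\nabla(N,K)$ in the same way from $\mathcal P_\nabla$. All our upper bounds come from deterministic methods.

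**Lemma 2.1.** ([2, Chapter 18])

*(i) If $\varphi:H\to\mathbb R$ is convex with $1$-Lipschitz gradient, then $\nabla\varphi$ is $1$-inverse strongly monotone, and*
$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\tfrac12\|\nabla\varphi(x)-\nabla\varphi(y)\|^2,\quad\forall x,y\in H.$$

*(ii) If $\psi$ is proper, convex and lower semicontinuous, then*
$$\varphi(x)=\max_g\{\langle g,x\rangle-\psi(g)-\tfrac12\|g\|^2\}$$
*is convex with $1$-Lipschitz gradient, and $\nabla\varphi(x)$ is the unique maximizer.*

**Lemma 2.2.** *Let $\gamma>0$, $0\le\beta\le\gamma$ and $\eta\in H$. Put $y=J_\gamma^R\eta$ and $v=(y-\eta)/\gamma$. Then*
$$\|y+\beta v-z(\beta)\|^2+(\gamma^2-\beta^2)\|v-u^*\|^2\le\|\eta-z(-\gamma)\|^2.$$

*Proof.* Since $\eta=y-\gamma v$, the right side minus the left side is $-2(\gamma+\beta)\langle y-x^*,v-u^*\rangle$. This is nonnegative because $-v\in Ry$ and $-u^*\in Rx^*$. □

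**Lemma 2.3.** *Let $q,w\in H$ and $0\le\sigma\le1$. Put $x=Uq+2w$ and $q^+=(1-\sigma)q+\sigma x$. Then*
$$\|q^+-x^*\|^2\le\|q-x^*\|^2+4\sigma\big(\langle x-x^*,w-u^*\rangle-\|w-u^*\|^2\big).$$

*Proof.* We have
$$\|(x-x^*)-2(w-u^*)\|=\|Uq-Ux^*\|\le\|q-x^*\|.$$
Squaring gives the case $\sigma=1$. Convexity of $\|\cdot\|^2$ gives the rest. □

The next lemma is a form of the resisting oracle of Nemirovsky and Yudin [13]. The use of small dead zones against randomized methods follows Woodworth and Srebro [18].

Fix an orthogonal decomposition $H=H_1\oplus H_2$ with both summands infinite-dimensional. A *frame* is a pair of orthonormal sequences $\{e_j\}\subset H_1$ and $\{f_j\}\subset H_2$. Given positive numbers $\delta_j$, independent of the frame, set
$$Z_n=\{x\in H:|\langle x,e_j\rangle|+|\langle x,f_j\rangle|\le\delta_j\ \text{ for all }j\ge n\}.$$

**Lemma 2.4.** *Suppose that each frame determines continuous mappings $O,O_1,O_2,\ldots$ of $H$ into itself such that*

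*(1) $O_n$ depends only on $e_1,f_1,\ldots,e_n,f_n$;*

*(2) $O=O_n$ on $Z_n$.*

*Let a randomized method query $O$ and report $w_n$ after $n$ queries, for $n\ge1$. For every $\rho\in(0,1)$ there is a frame such that, with probability at least $\rho$, we have $w_n\in Z_{n+1}$ for all $n$.*

*Proof.* We select the frame inductively from two fixed orthonormal sequences in $H_1$ and $H_2$. Suppose that the vectors with index below $n$ have been selected. Simulate the method, answering its $i$th query $x_i$ by $O_ix_i$ for $i<n$. This defines random vectors $x_1,\ldots,x_n$ and $w_1,\ldots,w_{n-1}$.

Orthonormal sequences converge weakly to zero, and almost sure convergence implies convergence in probability. We can therefore select unused terms $e_n,f_n$ such that, outside an event of probability at most $2^{-n}(1-\rho)$, each of these finitely many vectors $x$ satisfies
$$|\langle x,e_n\rangle|+|\langle x,f_n\rangle|\le\delta_n.$$
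Outside the union of the exceptional events, $x_n\in Z_n$ and $w_n\in Z_{n+1}$ for all $n$. By (2) and induction, the simulation then coincides with the run on $O$. □

In each application of Lemma 2.4, one of $A,R$ is independent of the frame. Queries to that operator are treated as part of the method's own computation, so their number is unrestricted. A method which stops early is padded with idle queries.

## 3 Results

We begin with forward queries. The matching method is forward–backward splitting at the endpoint step size:
$$\xi_0=0,\qquad\xi_n=J_2^RU\xi_{n-1},\qquad v_n=\tfrac12(\xi_n-U\xi_{n-1}).\tag{3.1}$$
Since $Ux^*=z(-2)$, Lemma 2.2 with $\gamma=2$ and $\beta=0$ gives
$$\|\xi_n-x^*\|^2+4\|v_n-u^*\|^2\le\|\xi_{n-1}-x^*\|^2.$$
We obtain the familiar summability estimate
$$4\sum_{n=1}^\infty\|v_n-u^*\|^2\le D^2.\tag{3.2}$$
Our first theorem is an exact converse to (3.2), valid for all methods.

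**Theorem 3.1.** *For $\varepsilon_1\ge\varepsilon_2\ge\cdots\ge0$, the following are equivalent.*

*(i) $4\sum_{n=1}^\infty\varepsilon_n^2\le D^2$.*

*(ii) For every method which reports an estimate $w_n$ after $n$ forward queries, and every $\rho\in(0,1)$, there is a problem in $\mathcal P$ on which, with probability at least $\rho$,*
$$\|w_n-u^*\|\ge\rho\,\varepsilon_n,\quad\forall n\ge1.$$

*In (ii) one can always take $R=\partial\iota_{H_1}$. In particular, $E(N,K)\ge D/(2\sqrt N)$ for all $N\ge1$ and all $K$.*

*Proof.* If (ii) holds, apply it to (3.1), use (3.2) and let $\rho\to1$. This gives (i). Now assume (i).

**Step 1.** We construct a problem from a frame. Define nonnegative numbers by
$$a_j^2=4\rho\varepsilon_j^2+(1-\rho)2^{-j}D^2,\qquad c_j^2=4\rho(\varepsilon_j^2-\varepsilon_{j+1}^2),\qquad r_j^2=a_{j+1}^2+c_j^2.$$
Then $\sum_ja_j^2\le D^2$ and $0<r_j<a_j$. The vectors $h_j=(a_{j+1}e_{j+1}+c_jf_{j+1})/r_j$ are orthonormal. Set
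$$Ux=a_1e_1+\sum_{j=1}^\infty\big(\langle x,e_j\rangle-a_j+r_j\big)_+h_j.\tag{3.3}$$
The $j$th coefficient is a $1$-Lipschitz function of $\langle x,e_j\rangle$ which vanishes at zero. By Bessel's inequality, the series converges and $U$ is nonexpansive.

Take $A=(I-U)/2$ and $R=\partial\iota_{H_1}$. The point $x^*=\sum_ja_je_j$ lies in $H_1$ and has norm at most $D$. Moreover, $Ux^*=x^*+\sum_jc_jf_{j+1}$. Thus $-Ax^*\in H_2=Rx^*$. The problem belongs to $\mathcal P$, and
$$u^*=-\frac12\sum_{j=1}^\infty c_jf_{j+1}.$$

**Step 2.** We choose the frame. Take $\delta_j>0$ with $\delta_j\le a_j-r_j$, and with $\delta_{j+1}\le(1-\sqrt\rho)c_j/2$ whenever $c_j>0$.

A query to $A$ is equivalent to a query to $O=U$. Let $O_n$ be (3.3) with the sum restricted to $j<n$. The hypotheses of Lemma 2.4 hold. On the event provided by that lemma, we have for all $n$
$$\|w_n-u^*\|^2\ge\sum_{j\ge n}\Big(\langle w_n,f_{j+1}\rangle+\frac{c_j}2\Big)^2\ge\frac\rho4\sum_{j\ge n}c_j^2=\rho^2\varepsilon_n^2.$$
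This proves (ii).

For the last assertion, take $\varepsilon_n=D/(2\sqrt N)$ for $n\le N$ and $\varepsilon_n=0$ afterwards, and let $\rho\to1$. □

For an affine mapping $Ax=Mx+b$, one might hope to do better by using $M^*$, for instance through normal equations. This does not help a deterministic method.

**Theorem 3.2.** *Let $R=\partial\iota_{H_1}$ and $N\ge1$. Suppose that a deterministic method for affine mappings $Ax=Mx+b$ computes at most $N$ values of $A$ and $M^*$ in total. Then there is an affine $A$ with $(A,R)\in\mathcal P$ on which its error is at least $D/(2\sqrt N)$.*

*Proof.* The two kinds of query are equivalent to queries to $U$ and to the adjoint of its linear part. We may assume that exactly $N$ queries are made. Put $a=D/\sqrt N$ and fix a unit vector $q_0\in H_2$.

**Step 1.** We prescribe the answers. At each query, choose a unit vector in $H_1$ orthogonal to all vectors chosen before and to all query points so far, including the present one. Call it $p_i$ at the $i$th forward query and $q_j$ at the $j$th adjoint query. Write $\ell_0(x)=a$ and $\ell_k(x)=\langle x,p_k\rangle$ for $k\ge1$.

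Suppose that $i$ forward and $j$ adjoint queries have been made, counting the present query at $x$. Answer a forward query by
$$\sum_{k=1}^i\ell_{k-1}(x)p_k+\sum_{k=1}^j\langle x,q_k\rangle q_{k-1},$$
and an adjoint query by
$$\sum_{k=2}^i\langle x,p_k\rangle p_{k-1}+\sum_{k=1}^j\langle x,q_{k-1}\rangle q_k.$$

**Step 2.** We find two problems with these answers. Let $m$ and $n$ be the final values of $i$ and $j$, so that $m+n=N$. For $s=\pm1$ put
$$U_sx=\sum_{k=1}^m\ell_{k-1}(x)p_k+s\,\ell_m(x)q_n+\sum_{k=1}^n\langle x,q_k\rangle q_{k-1}.$$
The linear part of $U_s$ sends $p_1,\ldots,p_m,q_1,\ldots,q_n$ to orthonormal vectors and vanishes on their orthogonal complement. Hence $U_s$ is nonexpansive.

A forward query point with counters $(i,j)$ is orthogonal to $p_k$ for $k\ge i$ and to $q_k$ for $k>j$. An adjoint query point is orthogonal to $p_k$ for $k>i$ and to $q_k$ for $k\ge j$. Both signs therefore reproduce all the answers of Step 1.

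The point
$$x_s=a\sum_{k=1}^mp_k+sa\sum_{k=1}^nq_k$$
lies in $H_1$, has norm $D$, and satisfies $U_sx_s=x_s+saq_0$. It solves (1.1) for $A=(I-U_s)/2$, with dual solution $-saq_0/2$. The method returns the same vector for both signs, so one of its two errors is at least $a/2$. □

We turn to backward queries. The order and leading constant of the next bound agree with those of [5]. The bound itself will prove exact for each $K$ when forward queries are unlimited. The hard problem is to find the gap vector between a known subspace and an unknown polyhedron.

**Theorem 3.3.** *For all $N,K\ge1$,*
$$E(N,K)\ge E_\nabla(N,K)\ge\frac D{2K+1}.$$
*The bound already holds for the fixed mapping $A=P_{H_2}$ and operators $R=\partial\iota_Q$, where $Q$ is an intersection of $K+1$ closed half-spaces.*

*Proof.* The mapping $A=P_{H_2}$ is the gradient of $\frac12\|P_{H_2}x\|^2$ and is $1$-inverse strongly monotone.

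**Step 1.** We construct $x^*$ and $Q$ from a frame. Fix $\rho\in(0,1)$, and put
$$s_k=\frac{\rho^kD}{\sqrt{2K+1}},\qquad\tau_k=\sqrt{\frac{2k+1}{2k-1}}.$$
For $1\le k\le K$ define
$$p_k=\frac{s_k}{\sqrt8\,k}(\tau_kf_k+e_k),\qquad q_k=\frac{s_k}{\sqrt8\,k}(\tau_k^{-1}f_k-e_k).$$
Also let $q_0=0$ and $p_{K+1}=s_{K+1}f_{K+1}/\sqrt{2K+1}$. These vectors are mutually orthogonal, and
$$\|p_k\|^2=\frac{s_k^2}{2k(2k-1)},\qquad\|q_k\|^2=\frac{s_k^2}{2k(2k+1)},\quad1\le k\le K.$$
Set
$$x^*=\sum_{k=1}^K2k(p_k-q_k)+p_{K+1}.$$
Then
$$\|x^*\|^2\le\frac{D^2}{2K+1}\Big[\sum_{k=1}^K\Big(2+\frac1{2k-1}-\frac1{2k+1}\Big)+\frac1{2K+1}\Big]=D^2.$$

Since $2k(\tau_k-\tau_k^{-1})=\tau_k+\tau_k^{-1}$, we have $A(2k(p_k-q_k))=p_k+q_k$. Consequently
$$Ax^*=\sum_{k=0}^Km_k,\qquad\text{where }m_k=q_k+p_{k+1}.$$
Put $\beta_k=\langle x^*,m_k\rangle$ and
$$Q=\{x\in H:\langle x,m_k\rangle\ge\beta_k,\ 0\le k\le K\}.$$
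Then $x^*\in Q$, and $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in Q$. Thus $x^*$ solves (1.1) with $R=\partial\iota_Q$, and
$$\langle u^*,f_{K+1}\rangle=\frac{\rho^{K+1}D}{2K+1}.\tag{3.4}$$

**Step 2.** We hide the last direction. The vectors $m_k$ are nonzero and orthogonal, so
$$P_Qx=x+\sum_{k=0}^K\frac{(\beta_k-\langle x,m_k\rangle)_+}{\|m_k\|^2}\,m_k.$$
Let $O=P_Q$, and obtain $O_n$ by retaining only the summands with $k<n$. This mapping involves only frame vectors of index at most $n$. Furthermore,
$$\beta_k=\frac{s_{k+1}^2-s_k^2}{2k+1}<0,\quad1\le k\le K.$$
If all $\delta_j$ equal a sufficiently small $\delta>0$, the summands with $k\ge n\ge1$ therefore vanish on $Z_n$.

By Lemma 2.4 and (3.4), some frame makes the expected error after $K$ backward queries at least
$$\rho\Big(\frac{\rho^{K+1}D}{2K+1}-\delta\Big).$$
Let $\delta\to0$ and then $\rho\to1$. □

We next give a method which comes close to both lower bounds at once. Its outer loop is a Peaceman–Rachford recursion with growing parameters, related to the accelerated schemes in [4, 5, 6]. Resolvents of $A$ are replaced by inner loops which keep their state from one stage to the next and return an average. That device comes from Lan's sliding method [11]. Here Lemma 2.3 makes the inner errors telescope, so that no logarithmic factor appears and both sharp constants are retained.

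Let $N>K\ge1$. Put
$$\kappa=\frac{(2K+1)^2}{4(N-K)},\qquad c_k=2k+1\quad(1\le k<K),\qquad c_K=\frac{2K+1}2.$$
Let $n_k=\lceil c_k/\kappa\rceil$ and $\sigma_k=c_k/(\kappa n_k)\in(0,1]$. Start from $q_0=0$ and $\eta_1=U0$. For $k=1,\ldots,K$, set $q_{k,0}=q_{k-1}$ and compute
$$\begin{aligned}
\xi_k&=2J^R_{2k}\eta_k-\eta_k,\\
w_{k,i}&=\frac{\xi_k-Uq_{k,i-1}}{2k+2},\qquad q_{k,i}=(1-\sigma_k)q_{k,i-1}+\sigma_k(\xi_k-2kw_{k,i}),\quad1\le i\le n_k,\\
q_k&=q_{k,n_k},\qquad\bar w_k=\frac1{n_k}\sum_{i=1}^{n_k}w_{k,i},\qquad\eta_{k+1}=\xi_k-(4k+2)\bar w_k.
\end{aligned}\tag{3.5}$$
The method does not need to know $D$.

**Theorem 3.4.** *For $N>K\ge1$, the method (3.5) makes at most $N$ forward and $K$ backward queries. On every problem in $\mathcal P$,*
$$\|\bar w_K-u^*\|^2\le D^2\Big(\frac1{4(N-K)}+\frac1{(2K+1)^2}\Big).$$

*Proof.* **Step 1.** We count the queries. Since
$$\sum_{k=1}^Kc_k=K^2+K-\frac12<\frac{(2K+1)^2}4,$$
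we have $\sum_kn_k<(N-K)+K=N$. The number of forward queries is $1+\sum_kn_k\le N$. Each stage makes one backward query.

**Step 2.** We estimate one inner loop. Write $S_k=\xi_k-z(2k)$ and $W_k=\bar w_k-u^*$. The point $x=\xi_k-2kw_{k,i}$ satisfies
$$x=Uq_{k,i-1}+2w_{k,i},\qquad x-x^*=S_k-2k(w_{k,i}-u^*).$$
Lemma 2.3 gives
$$\|q_{k,i}-x^*\|^2-\|q_{k,i-1}-x^*\|^2\le4\sigma_k\big(\langle S_k,w_{k,i}-u^*\rangle-(2k+1)\|w_{k,i}-u^*\|^2\big).$$
The right side is concave in $w_{k,i}$. Summing over $i$ and using $\kappa\sigma_kn_k=c_k$, we obtain
$$\kappa\big(\|q_k-x^*\|^2-\|q_{k-1}-x^*\|^2\big)\le4c_k\big(\langle S_k,W_k\rangle-(2k+1)\|W_k\|^2\big).\tag{3.6}$$

**Step 3.** We join the stages. Lemma 2.2 with $\beta=\gamma=2k$ yields
$$\|S_k\|\le\|\eta_k-z(-2k)\|.$$
In particular, $\|S_1\|\le\|U0-Ux^*\|\le D$.

For $k<K$, the right side of (3.6) equals
$$\|S_k\|^2-\|S_k-(4k+2)W_k\|^2=\|S_k\|^2-\|\eta_{k+1}-z(-2k-2)\|^2,$$
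which is at most $\|S_k\|^2-\|S_{k+1}\|^2$. For $k=K$, it equals
$$2(2K+1)\langle S_K,W_K\rangle-2(2K+1)^2\|W_K\|^2,$$
which is at most $\|S_K\|^2-(2K+1)^2\|W_K\|^2$. Adding these inequalities gives
$$(2K+1)^2\|W_K\|^2\le\|S_1\|^2+\kappa\|x^*\|^2\le(1+\kappa)D^2.$$
Substituting the value of $\kappa$ completes the proof. □

We can now state the main result.

**Theorem 3.5.** *For $N,K\ge1$ put*
$$L(N,K)=D\max\Big\{\frac1{2\sqrt N},\frac1{2K+1}\Big\}.$$

*(i) $L(N,K)\le E(N,K)\le2L(N,K)$.*

*(ii) If $K\ge N$, then $E(N,K)=D/(2\sqrt N)$.*

*(iii) As $N\to\infty$, we have $E(N,K)\le(\sqrt2+o(1))L(N,K)$ uniformly in $K$. If also $K^2/N\to0$ or $K^2/N\to\infty$, then $E(N,K)/L(N,K)\to1$. In particular, for fixed $K$,*
$$\lim_{N\to\infty}E(N,K)=\frac D{2K+1}.$$

*Proof.* Theorems 3.1 and 3.3 give the lower bound. By (3.2), the mean of $v_1,\ldots,v_N$ has error at most $D/(2\sqrt N)$. This proves (ii), and also (i) for $N=1$.

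For $N\ge2$, let $k=\min\{K,\lceil\sqrt N-\frac12\rceil\}$. Then $1\le k\le2N/3$ and $D/(2k+1)\le L(N,K)$. Theorem 3.4 with $k$ backward queries gives
$$E(N,K)^2\le\frac{3D^2}{4N}+\frac{D^2}{(2k+1)^2}\le4L(N,K)^2.$$

If instead we take $k=\min\{K,\lfloor N^{2/3}\rfloor\}$, the same theorem gives
$$E(N,K)^2\le D^2\Big(\frac{1+o(1)}{4N}+\frac1{(2K+1)^2}\Big)$$
uniformly in $K$. This implies (iii). □

For gradients, forward queries are more informative. Let
$$\theta_0=0,\qquad\theta_k=\frac{1+\sqrt{1+4\theta_{k-1}^2}}2.$$
For $k\ge1$ we have $\theta_k^2-\theta_k=\theta_{k-1}^2$ and $(k+1)/2\le\theta_k\le\theta_{k-1}+1$. Also $\theta_k\sim k/2$. Starting from $p_0=\xi_0=0$, compute
$$\begin{aligned}
x_k&=(1-\theta_k^{-1})p_{k-1}+\theta_k^{-1}\xi_{k-1},&p_k&=x_k-Ax_k,\\
\eta_k&=\xi_{k-1}-2\theta_kAx_k,&y_k&=J^R_{\theta_k+1}\eta_k,\\
v_k&=\frac{y_k-\eta_k}{\theta_k+1},&\xi_k&=y_k+(\theta_{k+1}-1)v_k,
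\end{aligned}\tag{3.7}$$
for $1\le k\le N$. Define positive weights
$$d_k=(\theta_k+1)^2-(\theta_{k+1}-1)^2\quad(k<N),\qquad d_N=(\theta_N+1)^2.$$
As $\theta_1=1$, their sum is $4\sum_{k\le N}\theta_k=4\theta_N^2$. The output is $w=\sum_kd_kv_k/(4\theta_N^2)$.

When $R=0$, (3.7) is the optimized gradient recursion of Kim and Fessler [10], without its modified last step. Step 1 below adapts the potential function for that recursion found in [14]. The function in Step 2 is of the type used by Drori [7] and by Drori and Taylor [8].

**Theorem 3.6.** *If $K\ge N\ge1$, then*
$$E_\nabla(N,K)=\frac D{2\theta_N},$$
*and the method (3.7) attains this value. For arbitrary $N,K\ge1$,*
$$L_\nabla\le E_\nabla(N,K)\le2L_\nabla,\qquad\text{where }L_\nabla=D\max\Big\{\frac1{2\theta_N},\frac1{2K+1}\Big\}.$$

*Proof.* **Step 1.** We prove the upper bound for (3.7). Let $A=\nabla\varphi$, and put
$$G_k=Ax_k-u^*,\qquad\Phi_k=\varphi(x_k)-\varphi(x^*)-\langle u^*,x_k-x^*\rangle-\tfrac12\|G_k\|^2,$$
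with $\Phi_0=0$. Apply Lemma 2.1(i) to the pairs $(x_k,x^*)$, $(x^*,x_k)$ and $(x_{k-1},x_k)$. We get $\Phi_k\ge0$ and
$$\begin{aligned}
\Phi_k&\le\langle G_k,x_k-x^*\rangle-\|G_k\|^2,\\
\Phi_k-\Phi_{k-1}&\le\langle G_k,x_k-p_{k-1}-u^*\rangle-\|G_k\|^2\qquad(k\ge2).
\end{aligned}$$
Add these with weights $4\theta_k$ and $4\theta_{k-1}^2$; the second weight is zero for $k=1$. With $S_k=\xi_{k-1}-z(\theta_k-1)$, the definition of $x_k$ gives
$$\begin{aligned}
4\theta_k^2\Phi_k-4\theta_{k-1}^2\Phi_{k-1}
&\le4\theta_k\langle G_k,S_k\rangle-4\theta_k^2\|G_k\|^2\\
&=\|S_k\|^2-\|\eta_k-z(-\theta_k-1)\|^2.
\end{aligned}$$

For $k<N$, Lemma 2.2 with $\gamma=\theta_k+1$ and $\beta=\theta_{k+1}-1$ yields
$$\|\eta_k-z(-\theta_k-1)\|^2\ge\|S_{k+1}\|^2+d_k\|v_k-u^*\|^2.$$
For $k=N$, the choice $\beta=0$ bounds the left side below by $d_N\|v_N-u^*\|^2$. Since $S_1=-x^*$, summation gives
$$\sum_{k=1}^Nd_k\|v_k-u^*\|^2\le D^2.$$
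By convexity, $\|w-u^*\|\le D/(2\theta_N)$.

**Step 2.** We construct a problem from a frame, with $R=\partial\iota_{H_1}$. Fix $\rho\in(0,1)$ and set
$$\varepsilon=\frac{\rho D}{2\theta_N},\qquad b_{N+1}=\varepsilon^2,\qquad b_k=\frac{2\theta_k}{2\theta_k-1}\,b_{k+1}\quad(1\le k\le N).$$
Let $g_k=\rho\sqrt{b_k-b_{k+1}}\,e_k$ for $k\le N$, and let $g_{N+1}=\varepsilon f_{N+1}$. Define
$$\varphi(x)=\max_{\lambda\in\Delta}\Big\{\sum_{k=1}^{N+1}\lambda_k\big(\langle g_k,x\rangle+b_k\big)-\frac12\Big\|\sum_{k=1}^{N+1}\lambda_kg_k\Big\|^2\Big\},\tag{3.8}$$
where $\Delta$ is the unit simplex of $\mathbb R^{N+1}$.

The $g_k$ are nonzero and orthogonal, so the maximizer $\lambda(x)$ is unique. By Lemma 2.1, $A=\nabla\varphi$ is $1$-inverse strongly monotone and $Ax=\sum_k\lambda_k(x)g_k$. The partial derivatives in $\lambda$ of the expression in braces are
$$\pi_k=\langle g_k,x\rangle+b_k-\lambda_k\|g_k\|^2.$$

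Take $x^*=-\sum_{k\le N}b_kg_k/\|g_k\|^2\in H_1$. At $x=x^*$ and $\lambda=(0,\ldots,0,1)$, all the $\pi_k$ vanish. Hence $Ax^*=\varepsilon f_{N+1}\in H_2$, and $x^*$ solves (1.1). The identities
$$b_k-b_{k+1}=\frac{b_k}{2\theta_k},\qquad2\theta_kb_k=4\theta_k^2b_{k+1}-4\theta_{k-1}^2b_k$$
give
$$\|x^*\|^2=\rho^{-2}\sum_{k=1}^N2\theta_kb_k=\frac{4\theta_N^2\varepsilon^2}{\rho^2}=D^2.$$
Thus $(A,R)\in\mathcal P_\nabla$.

**Step 3.** We apply Lemma 2.4. Choose $\delta>0$ with
$$2\delta<(1-\rho^2)\min_{k\le N}(b_k-b_{k+1}).$$
Take $\delta_j\le\delta/\|g_j\|$ for $j\le N+1$. If $x\in Z_n$ and $n<j\le N+1$, then everywhere on $\Delta$,
$$\pi_n\ge-\delta+b_n-\rho^2(b_n-b_{n+1})>\delta+b_{n+1}\ge\pi_j.$$
It follows that $\lambda_j(x)=0$ for $j>n$.

So for $n\le N$ the mapping $O=A$ agrees on $Z_n$ with $O_n=\nabla\varphi_n$, where $\varphi_n$ is defined by (3.8) using only the indices $k\le n$. For $n>N$ take $O_n=O$. Lemma 2.4 gives a frame for which the expected error after $N$ forward queries is at least $\rho(\varepsilon-\delta_{N+1})$. Letting $\delta\to0$ and then $\rho\to1$, we obtain $E_\nabla(N,K)\ge D/(2\theta_N)$ for every $K$.

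Together with Step 1 and Theorem 3.3, this proves the exact formula and the lower bound $L_\nabla$. If $K<N$, then $K$ steps of (3.7) give error at most
$$\frac D{2\theta_K}\le\frac D{K+1}\le2L_\nabla.\qquad\square$$

We return to the superimposed iteration. Its equilibrium part enters only through the nonexpansive mapping $S$. The parameters below satisfy the conditions of [19, Theorem 3.2], and the two inequalities which begin the proof come from Step 1 of that theorem.

**Proposition 3.7.** *Let $C$ be a closed convex set containing the domain of $R$. Let $S:C\to C$ be nonexpansive, and let $x^*$ be a solution of (1.1) with $Sx^*=x^*$. Take $0<\lambda<2$ and $t_n=2/(n+m)$, where $m>2$ and $t_0<1-\lambda/2$. For $y_0\in C$, put*
$$r=\max\{\|y_0-x^*\|,\|x^*\|\},\qquad c=\lambda\Big(2-\frac\lambda{1-t_0}\Big)>0.$$
*Then the sequence (1.2) satisfies*
$$\|Ay_n-u^*\|^2\le\frac{(4m+2)r^2}{c\,(n+m)},\quad\forall n\ge0.$$

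*Proof.* Put $\lambda_n=\lambda/(1-t_n)<2$ and $V_n=I-\lambda_nA$. Inverse strong monotonicity gives
$$\|V_nx-V_ny\|^2\le\|x-y\|^2-\lambda_n(2-\lambda_n)\|Ax-Ay\|^2.$$
Moreover,
$$y_{n+1}=SJ_\lambda^R\big((1-t_n)V_ny_n\big),\qquad x^*=SJ_\lambda^R\big((1-t_n)V_nx^*+t_nx^*\big).$$
Writing $s_n=\|y_{n+1}-y_n\|$, we deduce
$$\|y_{n+1}-x^*\|^2+c\|Ay_n-u^*\|^2\le(1-t_n)\|y_n-x^*\|^2+t_n\|x^*\|^2,\tag{3.9}$$
$$s_n\le(1-t_n)s_{n-1}+(t_{n-1}-t_n)\|y_{n-1}\|\qquad(n\ge1).\tag{3.10}$$

By (3.9) and induction, $\|y_n-x^*\|\le r$, so $\|y_n\|\le2r$. By (3.10), the numbers $(n+m)(n+m-1)s_n$ increase by at most $4r$ at each step. Since $s_0\le2r$ and $m>2$, it follows that $s_n\le2rm/(n+m)$. Using (3.9) once more,
$$c\|Ay_n-u^*\|^2\le2rs_n+t_nr^2\le\frac{(4m+2)r^2}{n+m}.\qquad\square$$

**Remark 3.8.** Every problem in $\mathcal P$ satisfies the hypotheses of [19] with $C=H$ and zero equilibrium data, in which case $S=I$. Starting from $y_0=0$, the vector $Ay_n$ costs $n+1$ forward queries. By Theorem 3.1, the worst-case order $n^{-1/2}$ in Proposition 3.7 cannot be improved by other parameters, by inertial terms, or by a different method. The number of resolvent steps can be improved: Theorem 3.4 reaches the same order with $O(\sqrt n)$ of them, and Theorem 3.3 shows that $o(\sqrt n)$ are not enough.

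**Remark 3.9.** Our lower bounds concern guarantees independent of the dimension. The methods (3.5) and (3.7) may evaluate $A$ outside the domain of $R$, so they use the assumption that $A$ is defined on all of $H$. When $K$ is comparable to $\sqrt N$, Theorem 3.5 determines $E(N,K)$ asymptotically only within a factor $\sqrt2$. We do not know the exact constant in that range.

For the iteration (1.2), the obstruction can be seen in coordinates.

**Example 3.10.** Let $C=H=\ell^2$, $S=I$ and $a=D/\sqrt N$. Define
$$Ux=(a,x_1,\ldots,x_N,0,0,\ldots),\qquad A=\frac{I-U}2,$$
and let $R$ be the normal cone operator of the hyperplane $\{x:x_{N+1}=0\}$. The only solution $x^*$ of (1.1) has its first $N$ coordinates equal to $a$ and all others zero. Thus $\|x^*\|=D$. The only nonzero coordinate of $u^*$ is the $(N+1)$st, which equals $-a/2$.

Start (1.2) at $y_0=0$. Whatever $\lambda$ and $\{t_n\}$ are, $y_n$ is supported on the first $n$ coordinates. For $n<N$, the $(N+1)$st coordinate of $Ay_n$ is therefore zero, and
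$$\|Ay_n-u^*\|\ge\frac D{2\sqrt N},\quad0\le n<N.$$
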